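# FAMILIES OF DENSITIES WHOSE AVERAGE CAN BE CONSISTENTLY ESTIMATED

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent $k$-variate random variables whose densities $p_1,\dots,p_n$ are unknown members of a known family $\mathscr F$, and let $\bar p=n^{-1}\sum p_j$. When the $p_j$ coincide, kernel estimates are consistent in $L_1$ whatever the common density may be (Devroye (1983)), and uniformly consistent estimates exist if $\mathscr F$ is totally bounded (Yatracos (1985)). For unequal $p_j$, Susarla (1974) treated normal densities with means in a ball. Susarla and Kumar (1975) estimated $\bar p$ and its partial derivatives at a point, under smoothness bounds on $\mathscr F$. More recently, Garg, Pabbaraju, Shiragur and Valiant (2023) found the sample size needed to estimate $\bar p$ in $L_1$ on a finite alphabet. Polyanskiy and Wu (2021) obtained minimax bounds, under regularity conditions, for a single real functional $n^{-1}\sum h(p_j)$.

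We ask a question which seems not to have been considered: *exactly which families $\mathscr F$ allow $\bar p$ to be estimated consistently in $L_1$?* Compactness is not necessary. If the members of $\mathscr F$ are mutually singular, each observation reveals its density and $\bar p$ is known without error.

Our main result (Theorem 3.2), which assumes nothing about $\mathscr F$, says that compactness and singularity together account for every case.

*The average can be estimated consistently along every sequence from $\mathscr F$ if and only if, for every $\varepsilon>0$, $\mathscr F$ has an $\varepsilon$-net in $L_1$ all but finitely many of whose members are mutually singular.*

When this holds, estimators of the form $n^{-1}\sum K_n(X_j,\cdot)$ are uniformly and strongly consistent. We also characterize the families for which $\bar p$ and a given partial derivative of it can both be estimated with maximum risk tending to zero (Theorem 3.3). Under local compactness we find the exact limit of the minimax risk. It equals the minimax risk for estimating the remote tail from one observation (Theorem 3.4). All these results are proved with any fixed number $m$ of observations from each density.

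Section 2 fixes the notation and Section 3 contains the results above. Section 4 shows that each increase in $m$ strictly enlarges the class of estimable families. It also exhibits a family for which the derivative of $\bar p$ can be estimated with maximum risk tending to zero, but by no estimator of the form above. Section 5 contains some remarks.

## 2. Notation

Densities and integrals refer to Lebesgue measure. We write $\|\cdot\|$ for the $L_1$ norm and $L_1^+$ for the non-negative integrable functions on $R^k$. $D$ is a fixed partial derivative, pure or mixed, of order $\nu\ge0$; for $\nu=0$ it is the identity $I$. Whenever $D$ appears, each $p\in\mathscr F$ is assumed to have a weak derivative $Dp\in L_1$.

From now on $X_j$ consists of $m$ independent observations from $p_j$. Its density $\tilde p_j$ is the product of $m$ copies of $p_j$. We have

$$\|p-q\|\le\|\tilde p-\tilde q\|\le m\|p-q\|,\qquad \int\tilde p\wedge\tilde q\ge\Big(\int p\wedge q\Big)^m. \tag{2.1}$$

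An *estimator* is a Borel function $T(X_1,\dots,X_n,y)$, integrable in $y$ and regarded as a random element of $L_1$. A *kernel* is an estimator with $n=1$. An *additive estimator* has the form $n^{-1}\sum K(X_j)$, where the kernel $K$ may depend on $n$ and $\mathscr F$. The minimax risk is

$$r_n(D)=\inf_T\ \sup_{p_1,\dots,p_n\in\mathscr F}E\|T-D\bar p\|.$$

$E_p$ denotes expectation when $X$ has density $\tilde p$. For $g\in L_1^+$, put

$$W_g(u)=\int(|u|-g)^+,\qquad \tau_g=\inf_K\sup_{p\in\mathscr F}E_pW_g(K(X)-Dp),\qquad \tau(D)=\inf_{g\in L_1^+}\tau_g .$$

Thus $\tau(D)$ measures the part of the error for $n=1$ which no integrable function can dominate. Infinite values are allowed. Since $W_{2g}(u-v)\le W_g(u)+W_g(v)$, every kernel satisfies

$$W_{2g}(Dp-Dq)\int\tilde p\wedge\tilde q\le E_pW_g(K(X)-Dp)+E_qW_g(K(X)-Dq). \tag{2.2}$$

A *prior* $\lambda$ is a probability distribution on a finite subset of $\mathscr F$. Its Bayes risk is

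$$\beta(\lambda,g)=\inf_K\sum_p\lambda(p)E_pW_g(K(X)-Dp).$$

## 3. Results

Each result uses only those of the following conditions which it names.

(C₁) For every $\varepsilon>0$ there are finitely many densities $f_l$, and at most countably many densities $s_i$ carried by disjoint sets, such that each $\tilde p$, $p\in\mathscr F$, is within $\varepsilon$ of some $f_l$ or some $s_i$.

(C₂) The map $p\mapsto Dp$ is uniformly continuous on $\mathscr F$ for the $L_1$ norm.

(C₃) For every $\varepsilon>0$ there are a kernel $Q_0$ and $M<\infty$ such that $E_p(\|Q_0(X)-Dp\|-M)^+\le\varepsilon$ for all $p\in\mathscr F$.

(C₄) Every sequence in $\{Dp:p\in\mathscr F\}$ has a subsequence converging a.e. to a finite limit.

(C₅) For every ball $B$, the set $\{1_BDp:p\in\mathscr F\}$ is totally bounded in $L_1$.

Condition (C₃) is automatic if $\sup\|Dp\|<\infty$. By Helly's theorem, (C₄) holds with $D=I$ for any family of unimodal densities on the line. By the Arzelà–Ascoli theorem, (C₅) holds if the partial derivatives of orders $\nu$ and $\nu+1$ are uniformly bounded. This is condition (B₁) of Susarla and Kumar for those two orders.

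Our estimators are built as follows. Let $\kappa$ be a smooth density supported in the unit ball, $\kappa_h=h^{-k}\kappa(\cdot/h)$, and $\chi$ the indicator of a ball centred at $0$. Put

$$Af=\chi\cdot(\kappa_h*f),\qquad H(x,y)=\chi(y)(D\kappa_h)(y-x^1),$$

where $x^1$ is the first of the $m$ observations in $x$. Then $E_pH(X)=ADp$. As $H$ is bounded and vanishes for $y$ outside the ball, the Schwarz inequality gives

$$E\Big\|n^{-1}\sum\{H(X_j)-ADp_j\}\Big\|=O(n^{-1/2}) \tag{3.1}$$

uniformly in the $p_j$. Given a pilot kernel $Q$, we correct it by a smoothed residual:

$$K(x)=Q(x)-AQ(x)+H(x). \tag{3.2}$$

### 3a. A lower bound valid for every sample size

We need a version of the minimax theorem of Wald and Le Cam. Its proof uses the theorem of Komlós (1967): a sequence bounded in $L_1$ of a $\sigma$-finite measure has a subsequence whose arithmetic means converge a.e. to an integrable function.

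**LEMMA 3.1.** *For every $g\in L_1^+$, $\tau_g=\sup_\lambda\beta(\lambda,g)$.*

**PROOF.** Call the right side $c$. Clearly $c\le\tau_g$, so suppose $c<\infty$. Let $q_1,q_2,\dots$ be dense in $\mathscr F$ for the norm $\|p\|+\|Dp\|$, and let $G_N=\max_{i\le N}|Dq_i|$.

Truncating a kernel to $[-G_N,G_N]$ makes its risks at $q_1,\dots,q_N$ finite and increases none of them. The points of $R^N$ which dominate the risk vector of some truncated kernel form a convex set. This set meets $(-\infty,c+1/N)^N$, since otherwise a separating hyperplane would give a prior with Bayes risk at least $c+1/N$. Hence some truncated kernel $K_N$ has all $N$ risks below $c+1/N$.

For each $i$, $c_i=\sup_NE_{q_i}\|K_N(X)\|$ is finite. Thus $(K_N)$ is bounded in $L_1(\psi(x)\,dx\,dy)$, where $\psi=\sum2^{-i}\tilde q_i/(1+c_i)$. Let $K$ be a limit given by Komlós's theorem, and set $K(x)=0$ where $\psi(x)=0$ or $K(x)\notin L_1$. By convexity and Fatou's lemma, $K$ has risk at most $c$ at each $q_i$.

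Given $p\in\mathscr F$, choose a sequence of the $q_i$ along which $q_i\to p$ and $Dq_i\to Dp$ a.e. Fatou's lemma then bounds the risk at $p$ by $c$. ∎

**THEOREM 3.1.** *For every family $\mathscr F$ and every $n$, $r_n(D)\ge\tau(D)$.*

**PROOF.** Let $U,V$ be independent bounded real variables with $|U|\le\gamma$. The function $\phi(v)=E|U+v|$ satisfies $\phi(v)\ge|v|-\gamma$ and $\min\phi\le\gamma$. Hence $\phi(v)\ge\min\phi+(|v|-2\gamma)^+$, and so

$$\min_aE|U+V-a|\ge\min_aE|U-a|+\min_aE(|V-a|-2\gamma)^+. \tag{3.3}$$

Fix $c<\tau(D)$ and put $g_1=0$. Given $g_j$, use Lemma 3.1 to choose a prior $\lambda_j$ with $\beta(\lambda_j,2g_j)>c$, and put

$$g_{j+1}=g_j+\max\{|Dp|:\lambda_j(p)>0\}.$$

Draw the $p_j$ independently from the $\lambda_j$. Let $S_j=Dp_1+\dots+Dp_j$, $b_0=0$ and

$$b_j=\int E\Big[\min_aE\big(|S_j(y)-a|\ \big|\ X_1,\dots,X_j\big)\Big]dy .$$

Given the observations, $U=S_{j-1}(y)$ and $V=Dp_j(y)$ are independent, and $|U|\le g_j(y)$. The conditional law of $U$ depends only on $X_1,\dots,X_{j-1}$, and that of $V$ only on $X_j$.

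Apply (3.3) conditionally and integrate. In its last term, the least minimizing $a$ in $[-g_{j+1}(y),g_{j+1}(y)]$ defines a kernel. Therefore

$$b_j\ge b_{j-1}+\beta(\lambda_j,2g_j).$$

It follows that $nr_n(D)\ge b_n\ge nc$. ∎

**COROLLARY 3.1.** *If $\mathscr F$ is invariant under translations, then $r_n(D)=r_1(D)$ for all $n$.*

**PROOF.** Additive estimators give $r_n\le r_1$. Fix $g$ and a prior $\lambda$, and let $G=\max\{|Dp|:\lambda(p)>0\}$. Truncation of kernels to $[-G,G]$ shows that

$$\beta(\lambda,0)\le\beta(\lambda,g(\cdot-u))+\int(2G)\wedge g(\cdot-u).$$

The first term is at most $\tau_g$, by invariance. The second tends to $0$ as $|u|\to\infty$. Lemma 3.1 with $g=0$ now gives $r_1\le\tau(D)$, and Theorem 3.1 applies. ∎

### 3b. Upper bounds for additive estimators

**LEMMA 3.2.** *Let $Q$ be a kernel and $C$ a totally bounded subset of $L_1$ such that*

$$E_p\operatorname{dist}(Q(X)-Dp,\,C)\le\delta\quad\text{for all }p\in\mathscr F. \tag{3.4}$$

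*For any $\varepsilon>0$, $h$ and $\chi$ can be chosen so that the additive estimator with kernel (3.2) has maximum risk at most $2\delta+\varepsilon+O(n^{-1/2})$.*

**PROOF.** The operators $A$ have norm at most $1$. They converge strongly to the identity as $h\to0$ and the ball grows. So we can arrange that $\|f-Af\|\le\varepsilon$ on $C$, and then $\|u-Au\|\le2\operatorname{dist}(u,C)+\varepsilon$ for all $u$. With $u=Q(X)-Dp$,

$$K(X)-Dp=(u-Au)+(H(X)-ADp).$$

Now use (3.4) and (3.1). ∎

**LEMMA 3.3.** *Under (C₁), (C₂) and (C₃), for every $\delta>0$ there are a kernel $Q$ and a finite set $C$ satisfying (3.4). If $D=I$, (C₁) alone suffices, and $Q$ can be chosen with $\|Q(x)\|\le1$.*

**PROOF.** Fix $0<\varepsilon<1$ and take $Q_0$ and $M\ge1$ from (C₃). By (C₂), choose $0<\eta\le\varepsilon/M$ such that $\|p-q\|\le2\eta$ implies $\|Dp-Dq\|\le\varepsilon$ on $\mathscr F$.

Take the $f_l$ and $s_i$ of (C₁) for the radius $\eta$, with $s_i$ carried by disjoint sets $E_i$. After discarding superfluous members, choose $q_i,q_l^*\in\mathscr F$ with $\|\tilde q_i-s_i\|\le\eta$ and $\|\tilde q_l^*-f_l\|\le\eta$. Define

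$$Q(x)=\begin{cases}Dq_i&\text{if }x\in E_i\text{ and }\|Dq_i-Q_0(x)\|\le3M,\\ Q_0(x)&\text{otherwise.}\end{cases}$$

Since $L_1$ is separable, there is a finite set $C_0$ such that $\operatorname{dist}(Q(X),C_0)\le\varepsilon$ with probability at least $1-\eta/2$ under each $f_l$. Let $C$ consist of $0$ and all differences $u-Dq_l^*$ with $u\in C_0$.

Fix $p$, and write $e=\|Q_0(X)-Dp\|$ and $\Delta=\operatorname{dist}(Q(X)-Dp,C)$. There are two cases.

- If $\|\tilde p-s_i\|\le\eta$, then $X\in E_i$ with probability at least $1-\eta$. On that event, $e\le2M$ implies $Q(X)=Dq_i$, and hence $\Delta\le\varepsilon$.
- If $\|\tilde p-f_l\|\le\eta$, then $\Delta\le2\varepsilon$ with probability at least $1-\eta$.

Moreover $\Delta\le e+3M$ always. This bound is at most $5M$ when $e\le2M$, and at most $5(e-M)$ when $e>2M$. Therefore

$$E_p\Delta\le2\varepsilon+5M\eta+5\varepsilon\le12\varepsilon .$$

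For $D=I$, (C₂) is trivial and we may take $Q_0=0$, $M=1$. ∎

### 3c. Consistent estimation of $\bar p$

**THEOREM 3.2.** *For any family $\mathscr F$ and any $m\ge1$, the following are equivalent.*

(a) *There are estimators $T_n$ with $\|T_n-\bar p\|\to0$ in probability for every sequence $p_1,p_2,\dots$ in $\mathscr F$.*

(b) $\inf_nr_n(I)=0$.

(c) *Condition (C₁) holds.*

(d) *There are additive estimators $T_n$ whose maximum risks tend to $0$, and for which $\|T_n-\bar p\|\to0$ a.s. for every sequence in $\mathscr F$.*

**PROOF.** Clearly (d) implies (a).

*(c) implies (d).* Lemmas 3.2 and 3.3, with $\delta$ and $\varepsilon$ decreasing slowly enough, give additive estimators whose maximum risks tend to $0$. Their kernels satisfy $\|K(x)\|\le3$, so changing one $X_j$ changes the loss by at most $6/n$. By the bounded differences inequality of McDiarmid (1989), the loss exceeds its mean by $t$ with probability at most $\exp(-nt^2/18)$. The Borel–Cantelli lemma gives (d).

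*(a) implies (b).* Suppose $c=\inf r_n(I)>0$, and let $T_n$ be any estimators. Replace $T_n$ by $0$ whenever $\|T_n\|>2$. This does not increase the loss, and makes it at most $3$.

Given $p_1,\dots,p_l$, consider

$$2E[T_{2l}\mid X_{l+1},\dots,X_{2l}]-l^{-1}(p_1+\dots+p_l).$$

This is an estimator of the average of $p_{l+1},\dots,p_{2l}$, so its risk exceeds $c/2$ for some choice of those densities. For that choice, Jensen's inequality shows that the risk of $T_{2l}$ exceeds $c/4$. Taking $l=1,2,4,\dots$ produces one sequence along which the bounded losses do not tend to $0$ in mean. So (a) fails.

*(b) implies (c).* By Theorem 3.1, $\tau(I)=0$. For $g\in L_1^+$ and $\delta>0$, let

$$\mathscr G=\Big\{p\in\mathscr F:\int p\wedge g>\delta\Big\}.$$

Steps 1 and 2 show that every such set is totally bounded; in them we may suppose it is not empty. Step 3 treats the rest of $\mathscr F$ for a suitable $g$.

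*Step 1. For every $\eta>0$ there is $g'\in L_1^+$ with $W_{g'}(p)\le\eta$ on $\mathscr G$.*

Let $c=\delta^2/(2\|g\|)$, which is less than $1$. Suppose that $q_1,\dots,q_N\in\mathscr G$ satisfy $\int q_i\wedge q_l<c$ for $i\ne l$. With $v_i=q_i\wedge g$, we have $v_iv_l/g\le q_i\wedge q_l$ where $g>0$. The Schwarz inequality gives

$$N^2\delta^2\le\Big(\int\sum v_i\Big)^2\le\|g\|\int_{g>0}\frac{(\sum v_i)^2}{g}\le\|g\|(N+N^2c).$$

Hence $N\le1/c$, and we may take a maximal such collection. Every $p\in\mathscr G$ then has $\int p\wedge q_i\ge c$ for some $i$.

Choose $g_1$ with $\tau_{g_1}<\eta c^m/2$. By (2.1) and (2.2), $W_{2g_1}(p-q_i)\le\eta$ for that $i$. So $g'=2g_1+\sum q_i$ has the required property.

*Step 2. $\mathscr G$ is totally bounded.*

Given $\varepsilon>0$, choose $n$ and an estimator $T$ with maximum risk below $\varepsilon/4$. Take $g'$ from Step 1 with $\eta=1/(4nm)$. Let $q_1,\dots,q_N\in\mathscr G$ be more than $2\varepsilon$ apart. The events $A_i=\{\|T-q_i\|\le\varepsilon\}$ are disjoint, and $A_i$ has probability at least $3/4$ when all the $p_j$ equal $q_i$.

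The product of $nm$ copies of $q_i\wedge g'$ lies below the joint density and has mass at least $3/4$. It therefore gives $A_i$ mass at least $1/2$. It also lies below the product of $nm$ copies of $g'$. Summing over $i$ gives $N\le2\|g'\|^{nm}$.

*Step 3. The mutually singular part.*

Given $0<\varepsilon<1$, put $\delta=\varepsilon/(24m)$. Choose $g$ and $K$ with $E_pW_g(K(X)-p)\le\delta$ on $\mathscr F$, and form $\mathscr G$ with this $g$ and $\delta$. Step 2 and (2.1) provide finitely many $f_l$ covering $\{\tilde p:p\in\mathscr G\}$ to within $\varepsilon$.

Let $K'=(K-g)^+$. Considering separately $K-g\ge p$ and $K-g<p$, we find

$$|K'-p|\le(|K-p|-g)^++2(p\wedge g).$$

Consequently

$$E_p\|K'(X)-p\|\le3\delta\quad\text{for }p\in\mathscr F\setminus\mathscr G. \tag{3.5}$$

Let $\{q_i\}$ be a maximal subset of $\mathscr F\setminus\mathscr G$ with mutual distances at least $1/m$. It is countable, and the sets

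$$E_i=\{x:\|K'(x)-q_i\|<1/(2m)\}$$

are disjoint. By (3.5), $\tilde q_i$ gives mass at most $6m\delta$ to the complement of $E_i$. Its conditional density $s_i$ given $E_i$ therefore satisfies $\|s_i-\tilde q_i\|\le12m\delta$.

Each $p\in\mathscr F\setminus\mathscr G$ has $\|p-q_i\|<1/m$ for some $i$, and then $\int\tilde p\wedge\tilde q_i\ge1/2$. Apply (2.2) with $0$ in place of $g$ and with the kernel $K'$. By (3.5), this improves the distance to $\|p-q_i\|\le12\delta$. Thus $\|\tilde p-s_i\|\le24m\delta=\varepsilon$, which proves (C₁). ∎

We call $\mathscr F$ *estimable* if (a)–(d) hold.

**COROLLARY 3.2.** *A family which is connected in $L_1$, in particular a convex family, is estimable if and only if it is totally bounded.*

**PROOF.** Total boundedness gives (C₁). Conversely, take the net of (C₁) with $\varepsilon<1/4$. The mass of each $f_l$ on the set carrying $s_i$ is summable in $i$. So all but finitely many $s_i$ are at distance more than $1$ from every other member of the net. The $\tilde p$ within $\varepsilon$ of such an $s_i$ are at distance at least $1/2$ from all the other $\tilde p$. By connectedness they comprise either none or all of the family. In both cases a finite net remains. ∎

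**COROLLARY 3.3.** *Let $f$ be an everywhere positive density and $\Theta\subset R^k$. The family $\{f(\cdot-\theta):\theta\in\Theta\}$ is estimable if and only if, for all $0<a<b<\infty$, the set*

$$\Theta_{a,b}=\{\theta\in\Theta: a\le|\theta-\theta'|\le b\text{ for some }\theta'\in\Theta\}$$

*is bounded.*

**PROOF.** If $\Theta_{a,b}$ is unbounded, there are $\theta_i,\theta_i'\in\Theta$ with $|\theta_i|\to\infty$ and $\theta_i'-\theta_i\to u\ne0$. Applying (2.2) to these pairs and passing to the limit gives, for every $g$,

$$2\tau_g\ge\|f-f(\cdot-u)\|\Big(\int f\wedge f(\cdot-u)\Big)^m.$$

Hence $\tau(I)>0$, and the family is not estimable.

For the converse it suffices to treat $m=1$. Choose $a$ so that translations shorter than $a$ move $f$ by at most $\varepsilon/2$. Choose $b>a$ with $\int_{|x|>b/2}f\le\varepsilon/4$. The translates indexed by $\Theta_{a,b}$ have a finite $\varepsilon$-net.

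In $\Theta\setminus\Theta_{a,b}$ take a maximal set of points $\theta_i$ at least $a$ apart. They are then more than $b$ apart. The densities $f(\cdot-\theta_i)$, conditioned on $|x-\theta_i|\le b/2$, serve as the $s_i$ in (C₁). ∎

### 3d. Partial derivatives and the limiting risk

**THEOREM 3.3.** *Both $r_n(I)\to0$ and $r_n(D)\to0$ if and only if (C₁), (C₂) and (C₃) hold. In that case both limits are achieved by additive estimators.*

**PROOF.** Sufficiency follows from Lemmas 3.2 and 3.3. The necessity of (C₁) is part of Theorem 3.2.

If $r_n(D)\to0$, then $\tau(D)=0$ by Theorem 3.1. This gives (C₃), because $(\|u\|-\|g\|)^+\le W_g(u)$.

Finally, let $\|p-q\|\le1/(nm)$. The minimum of the joint densities of $nm$ observations from $p$ and from $q$ has integral at least $1/2$. The triangle inequality, used as in (2.2), gives $\|Dp-Dq\|\le4r_n(D)$. This proves (C₂). ∎

The next theorem does not require $\bar p$ itself to be estimable. Let

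$$\rho_R=\inf_K\sup_{p\in\mathscr F}E_p\int_{|y|>R}|K(X,y)-Dp(y)|\,dy .$$

**THEOREM 3.4.** (i) *Under (C₄), $\limsup r_n(D)\le2\tau(D)$. In particular, $r_n(D)\to0$ if and only if $\tau(D)=0$.*

(ii) *Under (C₅),*

$$\lim_{n\to\infty}r_n(D)=\inf_nr_n(D)=\tau(D)=\lim_{R\to\infty}\rho_R .$$

*In both parts the upper bound is achieved by additive estimators.*

**PROOF.** (i) Let $c>\tau(D)$. Choose $K_0$ and an everywhere positive $g\in L_1^+$ with $E_pW_g(K_0(X)-Dp)\le c$ on $\mathscr F$. For $M>1$, let $t(u)$ be the truncation of $u$ to $[-Mg,Mg]$. Put

$$Q=K_0-t(K_0),\qquad C=\{-t(Dp):p\in\mathscr F\}.$$

By (C₄) and dominated convergence, $C$ is totally bounded. We claim that

$$|Q-Dp+t(Dp)|\le(|K_0-Dp|-g)^++g\,1\{|Dp|>(M-1)g\}.$$

Where the indicator is $0$, the left side equals $(|K_0|-Mg)^+$, which is at most the first term on the right. Elsewhere it is at most $|K_0-Dp|$, since $u\mapsto u-t(u)$ is pointwise a contraction. This proves the claim.

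As $M\to\infty$, the integral of the last term tends to $0$ uniformly in $p$. Indeed, for any $M_i\to\infty$ and $p_i\in\mathscr F$, it tends to $0$ along a subsequence on which $Dp_i$ has a finite limit a.e. Lemma 3.2 now gives $\limsup r_n(D)\le2c$. The last assertion of (i) follows from Theorem 3.1.

(ii) Since $\int_{|y|>R}|u|\le W_g(u)+\int_{|y|>R}g$, we have

$$\lim_R\rho_R\le\tau(D)\le\inf_nr_n(D).$$

For the reverse inequality, use the kernel equal to $H$ on the ball $|y|\le R$, and equal outside it to a kernel nearly attaining $\rho_R$. By the triangle inequality, the risk outside the ball is at most $\rho_R$ plus an arbitrarily small amount.

Inside the ball, the random error is controlled by (3.1). The bias is at most $\sup_p\int_{|y|\le R}|\kappa_h*Dp-Dp|$. This tends to $0$ with $h$, by (C₅) for the ball of radius $R+1$. Hence $\limsup r_n(D)\le\rho_R$ for every $R$. ∎

## 4. Existence of extremal families

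In this section $k=1$ and $q$ ranges over primes. We use the following fact (see Joffe (1974)). For a uniformly chosen polynomial of degree at most $d<q$ over the field $F_q$, the values at any $d+1$ abscissae are independent and uniform.

Fix a smooth density $s$, supported on a compact interval, with $\|s'\|\le1$. For each $q$ and each $z\in F_q^2$, let $s_z$ be a translate of $q^{-1}s(\cdot/q)$. Arrange that all the supporting intervals, for all $q$, are disjoint and lie to the right of $2\pi$. For the graph $\ell\subset F_q^2$ of a polynomial, put

$$u_\ell=q^{-1}\sum_{z\in\ell}s_z .$$

**THEOREM 4.1.** *For every $d\ge1$ there is a family, with uniformly bounded derivatives of each order, such that $r_n(I)=1$ for all $n$ if $m\le d$, while $r_n(I)\to0$ if $m>d$.*

**PROOF.** Take all $u_\ell$ with $q>d$ and $\ell$ of degree at most $d$. Condition (C₅) holds.

Let $m\le d$ and fix $R$. For large $q$, all intervals belonging to $q$ lie beyond $R$. Draw $\ell$ uniformly for such a $q$. The sample $X$ reveals only the values of the polynomial at $m$ or fewer abscissae, and its value at any other abscissa remains uniform. For $y$ in the intervals over such an abscissa, $0$ is therefore a posterior median of $u_\ell(y)$.

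It follows that $\rho_R\ge(q-m)/q$, and so $\rho_R\ge1$. Theorem 3.4 gives $r_n(I)\ge1$, and the estimator $0$ has risk $1$.

Now let $m>d$. Let $E_\ell$ be the set of samples falling in the intervals of $m$ distinct points of $\ell$. Two graphs share at most $d$ points, so these sets are disjoint. Also $\tilde u_\ell$ gives $E_\ell$ mass at least $1-m^2/q$. Thus all but finitely many $\tilde u_\ell$ are within $\varepsilon$ of their conditional densities given $E_\ell$, and (C₁) holds. ∎

Additive estimators suffice in all the positive results of Section 3. For a derivative alone, without (C₁) or (C₄), they need not.

**THEOREM 4.2.** *Let $m=1$ and $D=d/dy$. There is a family of continuously differentiable densities, with $p$ and $p'$ uniformly bounded, such that $r_n(D)\to0$ while every additive estimator has maximum risk at least $2$ for every $n$.*

**PROOF.** Let $\ell$ range over the graphs of degree at most $1$, for all $q$. Assign them distinct integers $N_\ell\ge4q$, and put

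$$p_\ell(y)=(1-2\pi/N_\ell)\,u_\ell(y)+N_\ell^{-1}(1-\cos N_\ell y)\,1_{[0,2\pi]}(y).$$

Let $\phi_\ell(y)=\sin(N_\ell y)1_{[0,2\pi]}(y)$. Then $p_\ell'=\phi_\ell$ on $[0,2\pi]$ and $\|p_\ell'-\phi_\ell\|\le1/q$. Orthogonality gives

$$\Big\|\sum v_\ell\phi_\ell\Big\|\le\pi\Big(2\sum v_\ell^2\Big)^{1/2}. \tag{4.1}$$

*A consistent estimator.* Write $\bar p=\sum w_\ell p_\ell$, where $w_\ell$ is the proportion of indices $j$ with $p_j=p_\ell$. Fix $q_0$. For the finitely many $\ell$ with $q\le q_0$, let $\hat w_\ell$ be the sample mean of

$$-(N_\ell/\pi)\cos(N_\ell X_j)\,1_{[0,2\pi]}(X_j).$$

The terms are bounded and the mean is unbiased for $w_\ell$.

For $q>q_0$, let $\hat w_\ell$ be the proportion of observations in the support of $u_\ell$. Its bias is at most $2/q$, because two lines share at most one point. For the same reason, these supports pick out at most $(n+1)^2$ subsets from any $n$ points. The symmetrization argument of Vapnik and Chervonenkis (1971) needs only independence. It bounds the expected supremum of the deviations of these proportions from their means by $O((\log n/n)^{1/2})$.

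Letting $q_0$ grow slowly, we obtain $E\sup_\ell|\hat w_\ell-w_\ell|\to0$ uniformly. Among the countably many possible vectors $w$, let $w^*$ be the first which minimizes the sup-distance to $\hat w$ up to $1/n$. Put $v=w^*-w$ and $t=\sup|v_\ell|$. Then $\sum|v_\ell|\le2$, and $Et\to0$ uniformly. By (4.1), for every integer $q_1\ge1$,

$$\Big\|\sum v_\ell p_\ell'\Big\|\le2\pi\sqrt t+q_1^3t+2/q_1 .$$

So the maximum risk of $\sum w_\ell^*p_\ell'$ tends to $0$.

*Failure of additive estimators.* Fix $n$ and $T=n^{-1}\sum K(X_j)$. Choose a line $\ell$ over $F_q$ uniformly, and let all the $p_j$ equal $p_\ell$. For fixed $y$, let $F_\ell$ be the distribution function of $K(X,y)$ under $u_\ell$, and let $F$ be its average over $\ell$.

By pairwise independence, $F_\ell(t)$ and $F_\ell(t-)$ have variance at most $1/(4q)$. Using monotonicity between the quantiles of $F$ of orders $1/J,\dots,(J-1)/J$, we get

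$$E\sup_t|F_\ell(t)-F(t)|\le J^{-1}+Jq^{-1/2}.$$

Replacing $u_\ell$ by $p_\ell$ changes $F_\ell$ by at most $2/q$. Passing to $n$-fold convolutions multiplies sup-distances by at most $n$. Put $\alpha(y)=F^{*n}(0)$, which does not depend on $\ell$. Then the average over $\ell$ of $|P_\ell(T(y)\le0)-\alpha(y)|$ tends to $0$ as $q\to\infty$, uniformly in $y$.

The risk at $p_\ell$ is at least

$$\int_0^{2\pi}\{\phi_\ell^+(y)P_\ell(T(y)\le0)+\phi_\ell^-(y)P_\ell(T(y)>0)\}\,dy
=2+\int_0^{2\pi}\phi_\ell(y)P_\ell(T(y)\le0)\,dy .$$

The average of this over $\ell$ is $2+\int\alpha\,q^{-2}\sum_\ell\phi_\ell+o(1)$. By (4.1) it tends to $2$. ∎

**NOTE.** The factor $2$ in Theorem 3.4(i) cannot be reduced. Let $m=1$ and $D=I$. Form $u_\ell$ for lines as before, but let the $s_z$, $z\in F_q^2$, be uniform on the $q^2$ equal subintervals of $[0,1]$. Let $\mathscr F$ consist of all $\frac12(u_\ell+1_{[1,2]})$ and their reflections about $1$. Condition (C₄) holds, since $u_\ell\to0$ in measure as $q\to\infty$. The choice $K=0$, $g=\frac12 1_{[0,2]}$ gives $\tau(I)\le\frac12$.

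Choose $n$ lines over $F_q$ independently and uniformly, and reflect all or none of the densities according to a fair coin. The coin is independent of the observations. Given the observations, and for $y\in[0,2]$ outside a set of measure at most $n/q$, one outcome of the coin makes $\bar p(y)=\frac12$. Under the other outcome, $\bar p(y)$ has mean $\frac12$ and vanishes with probability at least $1-n/q$.

Thus $\frac12$ is a posterior median, and the posterior absolute error is at least $\frac12(1-n/q)$. Integrating over $y$ and letting $q\to\infty$ gives $r_n(I)\ge1\ge2\tau(I)$.

## 5. Final Remarks

For identically distributed observations, the families admitting uniformly consistent estimators are closed under finite unions (see Lechner and Ben-David (2023)). Estimable families are not. By Corollary 3.3, the normal families with unit variance and means $\{i^2:i\ge1\}$ and $\{i^2+1:i\ge1\}$ are each estimable, but their union is not. Nor can the mutual singularity in (C₁) be weakened to pairwise near-singularity. In Theorem 4.1 with $d=m=1$, two members are singular or have $\int u_\ell\wedge u_{\ell'}\le1/q$, yet no estimator has smaller maximum risk than $0$.

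The division of $\mathscr F$ into a uniformly integrable part and an almost disjoint part was suggested by the dichotomy of Kadec and Pełczyński (1962) for sequences of functions. The counting in Step 2 is a classical packing argument. The use of bounded differences for $L_1$ errors is due to Devroye (1991).

Two questions are not settled here. We give no criterion for $r_n(D)\to0$ when $\nu\ge1$ and both (C₁) and (C₄) fail; Theorem 4.2 shows that such a criterion must go beyond additive estimators. We also give no general formula for a positive limiting risk when (C₅) fails.
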